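# A Short Proof that Maximum Path Kernel Trace Forces the Narrowest Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning a network before it has seen any data requires an objective that depends only on the architecture and the initial weights. The trace of the Path Kernel is one such objective. Patil and Dovrolis showed that it has a structural cost: with one hidden layer and a fixed number of edges, the trace is maximized by fully connecting as few hidden units as possible. Their argument rearranges the edges in several stages. We prove the same result, under a weaker assumption, with a single count. Each conserved edge contributes at most a fixed amount to the trace, and all edges attain that amount exactly when every remaining unit is fully connected. The same count gives a version for independent Gaussian weights, which satisfy the original assumption only approximately. We also give short proofs of the accompanying statements about paths and random walks, with corrections where they are needed.

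## 1. Introduction

Sparse sub-networks that train well can often be found at initialization (Frankle & Carbin, 2019). SynFlow (Tanaka et al., 2020) searches for them without training data. Gebhart et al. (2021) related that method to the *Path Kernel*, a data-independent factor of the Neural Tangent Kernel (Jacot et al., 2018), and proposed its trace as a predictor of convergence speed.

Frankle et al. (2021) observed that SynFlow tends to remove entire units. Patil & Dovrolis (2021), cited below as [PD], gave a mathematical reason. Their main result, [PD, Lemma 1], states that *the single-hidden-layer sub-network with maximum path kernel trace is as narrow as its number of edges permits.* It motivates their PHEW method, which preserves width by conserving random paths. (The eigenvalue bound labeled Theorem 1 in [PD] is background quoted from Gebhart et al., and plays no role here.)

Later work has balanced the numbers of units and paths explicitly (Pham et al., 2023; Xiang et al., 2025), added data-dependent terms to the objective (Iurada et al., 2024), and derived large-width limits of pruning masks (Pham et al., 2026). To our knowledge, the argument in [PD] remains the only earlier proof of the narrowness result.

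In this work, we replace that argument with a bound on one edge at a time. We start from the expression of the trace as a sum over edges, which Gebhart et al. used to compute it efficiently. Our observation is that all terms of this sum have the same upper bound, and that the case of equality determines the architecture. The complete proof is in Appendix A.1 and uses no outside result. The other appendices contain extensions, and the proof does not depend on them.

## 2. Background

### 2.1 Path kernel trace

A sub-network is a set $G$ of conserved edges, with weights $\theta_e$. For an input-output path $p$ in $G$, let $\pi_p=\prod_{e\in p}\theta_e$. The Path Kernel $\Pi$ is the Gram matrix of the gradients $\nabla_\theta\pi_p$. Its diagonal entries and its trace are

$$
\Pi(p,p)=\sum_{e\in p}\ \prod_{f\in p,\ f\ne e}\theta_f^2,
\qquad
T(G)=\sum_{p\subseteq G}\Pi(p,p). \tag{1}
$$

### 2.2 Networks with one hidden layer

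Take a fully connected network with $D$ inputs, $N$ hidden units and $D$ outputs. Each hidden unit has two *sides*, opposite to each other: its $D$ incoming edges and its $D$ outgoing edges. Every edge lies in exactly one side. The *mass* of a set of edges is the sum of their squared weights, and the *degree* of a unit is its number of conserved edges.

As in [PD], the target number of edges is $m=2Dn$ for an integer $1\le n<N$. A *maximizer* is a sub-network with the largest trace among those with $m$ edges. A unit has only $2D$ edges, so every such sub-network uses at least $n$ hidden units. We call it *narrow* if it uses exactly $n$, all of which are then fully connected.

The weights in [PD] are standard Gaussian, and hence nonzero almost surely. It is further assumed there that the $d$ largest squared weights of a side have approximately the same sum $K_d$ on every side. The proof in [PD] uses this assumption as an equality, for every $d$.

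## 3. Sub-networks with maximum trace

We need only the case $d=D$ of that assumption. In Appendix A.1 we prove the following: *if the weights are nonzero and every side has mass $K$, then the maximum trace is $mK$, and the maximizers are exactly the narrow sub-networks.*

This contains [PD, Lemma 1], including its claim that no other architecture is optimal. The hypothesis is strictly weaker. Equality of every $K_d$ forces all sides to carry the same list of magnitudes, while equality of $K_D$ holds whenever each side is normalized.

The idea is that an edge forms a path with every conserved edge opposite to it. It therefore contributes to the trace the conserved mass of the opposite side. That mass is at most $K$, and it equals $K$ only if nothing on that side was pruned.

### 3.1 Comparison with the earlier argument

The proof in [PD] has four stages:

1. Move edges between units until all degrees are even.
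2. Sort the weights of each unit, and exchange edges until its in-degree and out-degree agree.
3. Take the degree to be the same for all remaining units.
4. Optimize over that common degree.

Our proof has none of these stages. It also avoids two steps that would need further justification. The first stage is not shown to avoid a loss of trace. The third is inferred from the assumption on $K_d$, but equalizing degrees can lower the trace. With unit weights, two units with one and three edges per side give trace $20$, while two units with two edges per side give $16$.

### 3.2 Effect of unequal masses

Independent Gaussian weights do not give exactly equal masses, so it is natural to ask what the word "approximately" allows. In Appendix A.2 we show that *every maximizer is still narrow if the masses differ by less than an explicit tolerance.*

Appendix A.3 applies this to Gaussian weights, with no assumption on the $K_d$. With probability tending to one as $D\to\infty$:

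- if $n^6\log N=o(D)$, every maximizer is narrow;
- if $\log N=o(D)$, then at any density, every maximizer has all but $o(m)$ of its edges on at most $(1+o(1))n$ units.

### 3.3 Number of input-output paths

With unit weights and one hidden layer, the trace is twice the number of paths. Narrow sub-networks therefore also maximize that number. For deeper networks, [PD, Lemma 2] states that fully connected hidden layers of equal width give the most paths. Appendix A.4 proves this for two hidden layers by a similar count, and shows that it is false for three.

**Summary:** Narrowness is the case of equality in a bound on individual edges. The only property of the weights that matters, apart from being nonzero, is that the sides have equal or sufficiently close masses.

## 4. The PHEW random walks

A PHEW walk moves from layer to layer, choosing each edge with probability proportional to the magnitude of its weight. Two properties of these walks are derived in [PD, Lemmas 3 and 4] by replacing sample means with population means. First, the units of a hidden layer receive equally many walks in expectation. Second, with $L$ hidden layers, a PHEW path contributes $2^L$ times as much to the expected trace as a uniformly chosen path.

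Appendix A.5 removes the approximations. The first property follows from symmetry. For the second, a step into a layer of width $k$ multiplies the expected squared weight by exactly $2-\kappa_k$, relative to a uniform step. Here $\kappa_k$ is the probability that two walks at the same unit choose the same next edge. The factor $2^L$ is thus a strict upper bound at finite width, and it is the limit as the widths grow.

## 5. Conclusion

Summing the path kernel trace over edges proves the narrowness result of Patil and Dovrolis in a few lines and identifies all maximizers. The same sum controls what happens when the masses are only approximately equal. Like the original result, ours concern exact maximizers rather than the output of a particular pruning algorithm.

Two questions remain: 1) For Gaussian weights, how fast can $n$ grow with $D$ while every maximizer stays exactly narrow? 2) What are the maximizers in deeper networks? The second was asked in [PD]. Appendix A.4 shows that equal widths are not always the answer, even for constant weights.

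## References

Frankle, J. and Carbin, M. The lottery ticket hypothesis: Finding sparse, trainable neural networks. *ICLR*, 2019.

Frankle, J., Dziugaite, G. K., Roy, D. M., and Carbin, M. Pruning neural networks at initialization: Why are we missing the mark? *ICLR*, 2021.

Gebhart, T., Saxena, U., and Schrater, P. A unified paths perspective for pruning at initialization. arXiv:2101.10552, 2021.

Iurada, L., Ciccone, M., and Tommasi, T. Finding lottery tickets in vision models via data-driven spectral foresight pruning. *CVPR*, 2024.

Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

[PD] Patil, S. M. and Dovrolis, C. PHEW: Constructing sparse networks that learn fast and generalize well without training data. *ICML*, 2021. arXiv:2010.11354.

Pham, H., Ta, T.-A., Liu, S., Xiang, L., Le, D. D., Wen, H., and Tran-Thanh, L. Towards data-agnostic pruning at initialization: What makes a good sparse mask? *NeurIPS*, 2023.

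Pham, H., Ta, T.-A., and Tran-Thanh, L. Pruning at initialisation through the lens of graphon limit: Convergence, expressivity, and generalisation. arXiv:2602.06675, 2026.

Stein, C. M. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9(6):1135–1151, 1981.

Tanaka, H., Kunin, D., Yamins, D. L. K., and Ganguli, S. Pruning neural networks without any data by iteratively conserving synaptic flow. *NeurIPS*, 2020.

Wainwright, M. J. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint.* Cambridge University Press, 2019.

Xiang, L., Nguyen-Tri, Q., Nguyen, L.-C., Pham, H., Than, K., Tran-Thanh, L., and Wen, H. DPaI: Differentiable pruning at initialization with node-path balance principle. *ICLR*, 2025.

## A. Proofs

### A.1 The main result

We use the network of Section 2.2, with two assumptions:

**1.** The number of conserved edges is $m=2Dn$.

**2.** The weights are nonzero, and every side has the same mass $K$.

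**Theorem 1:** *Every sub-network $G$ with $m$ edges satisfies $T(G)\le mK$. Equality holds if and only if $G$ consists of $n=m/(2D)$ fully connected hidden units.*

**Proof:** For $e\in G$, let $c_G(e)$ be the mass of the conserved edges on the side opposite to $e$. A path with edges $e,f$ adds $\theta_e^2+\theta_f^2$ to the trace. Assign $\theta_f^2$ to $e$ and $\theta_e^2$ to $f$. Each edge $e$ then receives $c_G(e)\le K$ in total, so

$$
T(G)=\sum_{e\in G}c_G(e)\le mK. \tag{2}
$$

Since the weights are nonzero, equality holds exactly when the side opposite to every conserved edge is conserved in full. This is true if all remaining units are fully connected. Conversely, it implies that a unit with a conserved edge $e$ keeps the whole side opposite to $e$. Applied to an edge of that side, it implies that the unit keeps the side containing $e$ as well. Every unit therefore keeps all of its $2D$ edges or none, and $m/(2D)$ units remain. ∎

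### A.2 Approximately equal masses

We now allow arbitrary nonzero weights, still with $m=2Dn$. The identity $T(G)=\sum_{e\in G}c_G(e)$ in (2) continues to hold.

Let $K^-$ and $K^+$ be the smallest and largest masses of a side, and let $\Delta=K^+-K^-$. For $0<\delta<1$, let $\gamma(\delta)>0$ be the smallest mass of a set of at least $\delta D$ edges lying in one side. Call a unit *$\delta$-sparse* if its degree is at most $2(1-\delta)D$.

**Lemma 2:** *Let $G$ be a maximizer.*

*(a) At most $2m\Delta/\gamma(\delta)$ edges of $G$ belong to $\delta$-sparse units. The other edges lie on at most $n/(1-\delta)$ units.*

*(b) If $2\Delta<\gamma\big(1/(n+1)\big)$, then $G$ is narrow.*

**Proof:** In a $\delta$-sparse unit, choose a side with the fewest conserved edges. It has lost at least $\delta D$ edges, so its conserved mass is at most $K^+-\gamma(\delta)$. At least half of the unit's conserved edges are opposite to it. Hence, if $H$ is the set of all conserved edges of some collection of $\delta$-sparse units,

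$$
\sum_{e\in H}c_G(e)\le |H|\,\big(K^+-\gamma(\delta)/2\big). \tag{3}
$$

(a) Use all $\delta$-sparse units in (3). A narrow sub-network has trace at least $mK^-$, so

$$
mK^-\le T(G)\le mK^+-|H|\,\gamma(\delta)/2 .
$$

This gives the bound on $|H|$. Each of the other units has more than $2(1-\delta)D$ of the $2Dn$ edges, so there are at most $n/(1-\delta)$ of them.

(b) Put $\delta=1/(n+1)$. Choose $n$ units of largest degree in $G$, and let $G^*$ consist of all $m$ edges of these units. Every other unit has degree at most $m/(n+1)=2(1-\delta)D$. Thus (3) applies to $H=G\setminus G^*$.

Passing from $G$ to $G^*$ removes $H$ and adds $|H|$ edges, each with $c_{G^*}(e)\ge K^-$. On the common edges, $c_{G^*}(e)\ge c_G(e)$. Therefore

$$
0\ge T(G^*)-T(G)\ge |H|\,\big(\gamma(\delta)/2-\Delta\big).
$$

The last factor is positive, so $H$ is empty and $G=G^*$. ∎

**Example:** A small relative error in the $K_d$ is not sufficient by itself. Take $D=2$, $N=4$, $n=3$ and $0<\eta<1$. Give every unit squared incoming weights $(1,\eta)$ and squared outgoing weights $(1+5\eta,\eta)$. For each $d$, the values of $K_d$ agree within a factor $1+5\eta$. Every narrow sub-network has trace $12+42\eta$. Keeping all four units and removing their lighter outgoing edges also leaves $12$ edges, and gives trace $12+44\eta$.

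### A.3 Gaussian weights

We use two standard tail bounds (Wainwright, 2019, Chapter 2). For a binomial variable $B$ with $D$ trials and $t>0$, and for a chi-squared variable $Y$ with $D$ degrees of freedom and $0<s<1$,

$$
\Pr(B\ge \mathbb EB+tD)\le e^{-2t^2D},
\qquad
\Pr(|Y-D|\ge sD)\le 2e^{-s^2D/8}. \tag{4}
$$

**Lemma 3:** *Let the weights be independent $\mathcal N(0,1)$ variables, and let $0<\delta<1$ and $0<\varepsilon\le1$. Then $2\Delta<\varepsilon\gamma(\delta)$ with probability at least $1-6N\exp(-2^{-17}\varepsilon^2\delta^6D)$.*

**Proof:** Put $t=\delta/4$ and $s=\varepsilon t^3/2$. A weight has magnitude at most $t$ with probability at most $2t/\sqrt{2\pi}<t$. Apply (4) to each of the $2N$ sides. Outside an event of probability at most $6Ne^{-s^2D/8}$, every side has fewer than $2tD$ weights of magnitude at most $t$, and its mass differs from $D$ by less than $sD$.

In that case, any set of at least $\delta D=4tD$ edges in a side contains more than $2tD$ weights of magnitude above $t$. So $\gamma(\delta)>2t^3D$, while $\Delta<2sD=\varepsilon t^3D$. Finally, $s^2/8=2^{-17}\varepsilon^2\delta^6$. ∎

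The first Gaussian statement of Section 3.2 follows from Lemma 2(b), with $\varepsilon=1$ and $\delta=1/(n+1)$. The second follows from Lemma 2(a), with $\varepsilon=\delta=((\log N)/D)^{1/9}$.

### A.4 Paths in deeper networks

**Lemma 4:** *Take an MLP with $D$ inputs, $D$ outputs and two hidden layers of width at least $k\ge1$. A sub-network with $2Dk+k^2$ edges has at most $D^2k^2$ input-output paths. Equality holds if and only if it is fully connected with $k$ units in each hidden layer.*

**Proof:** Let $P$ be the number of paths, and let $m_1,m_2,m_3$ be the numbers of conserved edges at the three hops. A path is determined by its first and last edges, and a middle edge lies on at most $D^2$ paths. Hence

$$
P\le m_1m_3\le (m_1+m_3)^2/4,
\qquad
P\le D^2m_2 .
$$

If $P\ge D^2k^2$, these give $m_1+m_3\ge2Dk$ and $m_2\ge k^2$. The total number of edges forces equality throughout, so $m_1=m_3=Dk$, $m_2=k^2$ and $P=D^2k^2$.

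Every middle edge now lies on $D^2$ paths, so its endpoints are joined to all inputs and to all outputs, respectively. There are thus at most $k$ such endpoints in each hidden layer. They span $k^2$ edges, so there are exactly $k$ in each, and all pairs are joined. This accounts for every edge. Conversely, that architecture has $D^2k^2$ paths. ∎

**Three hidden layers:** The fully connected networks with hidden widths $(2D,2D,2D)$ and $(3D,D,3D)$ both have $12D^2$ edges. They have $8D^5$ and $9D^5$ paths, respectively. So the equal-width statement fails at this depth. With unit weights the trace is four times the number of paths, and the same example applies to the trace.

### A.5 Random walks at finite width

Take a fully connected MLP with widths $N_0,\dots,N_{L+1}$ and independent weights, distributed as $\mathcal N(0,\sigma_l^2)$ at hop $l$. Starting units are chosen independently of the weights. Expectations are over both the weights and the walks.

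For absolute values $X_1,\dots,X_k$ of independent standard Gaussians, define

$$
q_i=\frac{X_i}{X_1+\dots+X_k},
\qquad
\kappa_k=\mathbb E\sum_{i=1}^k q_i^2 .
$$

**Lemma 5:** *(a) Let $W$ be the number of PHEW walks used to reach the target number of edges. Given $W$, each unit of hidden layer $l$ receives $W/N_l$ walks in expectation.*

*(b) For a uniform forward walk $u$ and a PHEW forward walk $b$,*

$$
\mathbb E\,\Pi(u,u)=\sum_{l=1}^{L+1}\prod_{j\ne l}\sigma_j^2,
\qquad
\mathbb E\,\Pi(b,b)=\sum_{l=1}^{L+1}\prod_{j\ne l}(2-\kappa_{N_j})\,\sigma_j^2 .
$$

*For fixed $L\ge1$, the ratio of the second quantity to the first is less than $2^L$, and tends to $2^L$ as $N_1,\dots,N_{L+1}\to\infty$.*

**Proof:** (a) Permuting the units of layer $l$ preserves the joint distribution of weights and walks, and leaves $W$ unchanged. The $N_l$ visit counts therefore have equal conditional expectations, and they sum to $W$.

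(b) Given the earlier steps and the weights of the earlier hops, the weights leaving the current unit are independent Gaussians, with a distribution that does not depend on that history. The weights along either walk are therefore independent. By (1), it suffices to find their second moments. At hop $l$, with $k=N_l$, these are $\sigma_l^2$ for $u$ and $\sigma_l^2\,\mathbb E\sum_iq_iX_i^2$ for $b$.

We use Gaussian integration by parts, as in Stein (1981). The density $h$ of $X_i$ satisfies $h'(x)=-xh(x)$ on $(0,\infty)$. Thus $\mathbb E[X_ig(X_i)]=\mathbb E\,g'(X_i)$ for smooth $g$ with $g(0)=0$ and bounded derivative. Condition on the other variables and take $g(x)=x^2/(x+\sum_{j\ne i}X_j)$. This gives

$$
\mathbb E[q_iX_i^2]=\mathbb E[2q_i-q_i^2].
$$

Summing over $i$ gives $2-\kappa_k$, which proves the formulas.

Finally, $\sum_iq_i^2=(\sum_iX_i^2)/(\sum_iX_i)^2$ lies in $(0,1]$, and it tends to zero almost surely by the law of large numbers. Hence $\kappa_k>0$, and $\kappa_k\to0$ by bounded convergence. ∎
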